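\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Cen}{\mathrm{Cen}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FindGroup}{\mathsf{FindGroup}}
\newcommand{\Grouping}{\mathsf{Grouping}}
\newcommand{\FindRule}{\mathsf{FindRule}}
\newcommand{\Learn}{\mathsf{LearnQuartets}}

\title{Learning Unrooted Trees from an Almost Linear Number\\ of Quartets under Any Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

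\begin{document}
\maketitle

\begin{abstract}
We study the problem of predicting the topology that an unknown tree with $n$ leaves induces on a set of four leaves, given labeled four-element sets drawn from an arbitrary distribution. Exhaustive search needs a nearly linear number of examples, but finding a tree that agrees with the examples is NP-hard. Efficient algorithms with a linear number of examples are known for the uniform distribution. For general distributions, the best efficient method we know of needs about $n^2$. We give a polynomial-time algorithm that reaches error $\varepsilon$ from $n^{1+o(1)}\varepsilon^{-1}\log(2/\varepsilon)$ examples, for every tree and every distribution. The exponent of $n$ is optimal. The algorithm uses random walks to cover most sampled pairs of leaves by groups in which small sets expand, and then solves a semidefinite program in which each group has its own tree metric. Its output is a decision list; no efficient learner can always output a tree unless $\mathrm{RP}=\mathrm{NP}$. For binary trees, the exponent remains one under random classification noise. Under adversarial noise, in contrast, we show that efficient learners need $n^{2-o(1)}$ examples, assuming that noisy 4-XOR is hard.
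\end{abstract}

\noindent{\bf Keywords:} PAC Learning, Quartets, Phylogenetic Trees, Statistical-Computational Gaps, Small-Set Expansion

\section{Introduction}\label{sec:intro}

Trees with unobserved internal nodes describe the relationships among species, languages and correlated random variables. When the tree has no root, the smallest informative piece of it is a \emph{quartet}: four leaves, which the tree may divide into two pairs in one of three ways. Many reconstruction methods begin by determining the topologies of some quartets, and must then infer those of the others.

This task has a natural formulation in the PAC model. The learner receives quartets drawn from an unknown distribution and labeled by an unknown tree with $n$ leaves. It must predict the label of a new quartet from the same distribution with error at most $\varepsilon$. There is good reason to let the distribution be arbitrary. Quartets of nearby leaves are the ones that can be determined most reliably from data, and they describe the fine structure of the tree. Under the uniform distribution they may carry almost no probability.

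If running time is ignored, the problem is well understood. There are $2^{O(n\log n)}$ trees, so any tree that agrees with $O(n\log n/\varepsilon)$ examples predicts well, and $\Omega(n/\varepsilon)$ examples are necessary. However, deciding whether a set of labeled quartets agrees with some tree is NP-complete \citep{steel92}. One can avoid this obstacle by treating the $\binom n2$ distances between leaves as free variables and solving a linear program, at the price of $\widetilde O(n^2/\varepsilon)$ examples. Recently, \citet{arv26a} showed that a linear number of \emph{uniformly} sampled quartets suffices for an efficient algorithm. To our knowledge, no subquadratic bound was known for general distributions. This paper addresses the question of whether efficient learners need polynomially more examples than inefficient ones, and shows that they do not.

We make three contributions. Firstly, we give a polynomial-time learner that succeeds with probability $1-\delta$, for every tree and every distribution, from
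\[
\frac{n\,e^{O(\sqrt{\log n\log\log n})}\,\log(2/\varepsilon)+O(\log(1/\delta))}{\varepsilon}
\]
examples (Theorem~\ref{th:main}). The depth and the degrees of the tree are unrestricted. Secondly, we show that for binary trees the dependence on $n$ is unchanged when labels are corrupted at random, at any fixed rate below the information-theoretic limit $2/3$ (Theorem~\ref{th:noise}). Thirdly, we show that some restriction on the noise is needed: under a standard assumption on noisy 4-XOR, efficient agnostic learning requires $n^{2-o(1)}$ examples (Proposition~\ref{prop:agnostic}).

The main difficulty comes from long paths in the tree. A tree metric reveals the topology of a quartet through a signed sum of four distances, which equals the length of the path joining the two pairs. In a shallow tree this length is a sizable fraction of the diameter, and large-margin methods apply. In a deep tree the distribution may favor quartets that are decided by many different short stretches of one long path, and no single metric of small diameter is long on all of them. We therefore use many metrics. We form overlapping groups of leaves of total size $n^{1+o(1)}$, and allow a different metric for each group. The groups are chosen so that, within each, small sets of leaves span few sampled pairs. This property guarantees that a metric of diameter $n^{o(1)}$ per group decides half of the resolved examples, whatever the tree may be.

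\subsection{Related Work}

For \emph{rooted} trees and labeled triples, a consistent tree can be found in polynomial time \citep{aho81}, and \citet{avd23} obtain efficient learners with sample complexity linear in $n$. \citet{alon24} bound the sample complexity of learning tree metrics from distance comparisons, without regard to running time.

For quartets, \citet{jiang01} give an approximation scheme when all quartets are labeled, and \citet{snir12} study reconstruction from uniform samples. The closest work to ours is that of \citet{arv26a}, who reconstruct a tree to any fixed accuracy from $O(n)$ uniformly sampled noisy quartets. On the uniform distribution their guarantee is stronger than ours, since it has no $n^{o(1)}$ factor and the output is a tree. Random instances are studied further by \citet{arv26b}. On worst-case instances, it is hard under the Unique Games Conjecture to find a tree that does noticeably better than a random one \citep{chatz23}.

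For other classes defined on short tuples, efficiency does cost polynomially many extra examples. \citet{daniely13} showed this for agnostic learning of halfspaces over sparse vectors, under an assumption on random formulas. Our lower bound follows their method.

Our proofs use several known ideas. The quartet test is the four-point condition of \citet{buneman71}. \citet{choi11} run tests on differences of tree distances within groups found by a global preprocessing step, in a setting where all distances can be estimated. We use the heavy paths of \citet{sleator83}, matrices with bounded factorizations \citep{srebro05}, and the fact that threshold matrices have such factorizations, as in \citet{hazan12}. The grouping procedure combines a density increment in the style of \citet{erdos70} with the random-walk approach to small-set expansion of \citet{arora10} and a level-set estimate like that of \citet{bilu06}. Expander decompositions were applied to semirandom constraint satisfaction by \citet{guru23}. Finally, lists of abstaining classifiers are used for noisy halfspaces by \citet{blum98} and \citet{diak19}, and our convex loss is of the kind introduced by \citet{bylander94}.

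\subsection{Paper Organization}

Section~\ref{sec:model} defines the learning problem. Section~\ref{sec:dist} describes the distance test and associates a critical pair of leaves with each resolved quartet. Section~\ref{sec:group} presents the grouping algorithm, and Section~\ref{sec:rule} uses the groups to find a short rule that labels part of the sample. Section~\ref{sec:sample} gives the complete learner, its sample complexity and the lower bound. We conclude in Section~\ref{sec:conclusion}. All proofs are in the Appendix.

\section{Learning Trees from Quartets}\label{sec:model}

\subsection{Mathematical Notation}

Let $T$ be a tree with leaf set $[n]$, where $n\ge4$, whose internal vertices have degree at least three. It is \emph{binary} if these degrees all equal three. A \emph{quartet} is a set $q=\{a,b,c,d\}$ of four leaves. Its \emph{label} $T(q)$ is $ab|cd$ if some edge separates $\{a,b\}$ from $\{c,d\}$. At most one of the three pairings is separated by an edge. If one is, then $q$ is \emph{resolved}, and the separating edges form its \emph{central path} $\Cen(q)$. Otherwise we set $T(q)=*$ and $\Cen(q)=\emptyset$. In a binary tree every quartet is resolved.

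An \emph{arrangement} of $q$ is one of its $24$ orderings $x=(a,b,c,d)$. We call $\{b,c\}$ the \emph{middle pair} of $x$, and encode the label by
\begin{equation}\label{eq:y}
y(x)=\begin{cases}+1&\text{if }T(q)=ab|cd,\\-1&\text{if }T(q)=ac|bd,\\0&\text{otherwise.}\end{cases}
\end{equation}
For a multiset $R$ of quartets, $X(R)$ is the multiset of their $24|R|$ arrangements.

The following parameters depend only on $n$:
\begin{equation}\label{eq:params}
\begin{aligned}
L&=\lceil\log_2n\rceil+1,&\qquad \alpha&=1\big/\big\lceil\sqrt{L/\ln L}\,\big\rceil,&\qquad t&=2\lceil 2\alpha^{-1}\ln L\rceil,\\
k&=2^{1+10/\alpha}\,24^{2t},& B&=10kL^2,& N&=\lceil24\,n^{1+\alpha}\rceil.
\end{aligned}
\end{equation}
We write $\Lambda$ for $\exp(C\sqrt{\ln n\ln\ln n})$, where the absolute constant $C$ may change between occurrences. Thus $\Lambda=n^{o(1)}$, $B\le\Lambda$ and $N\le n\Lambda$.

\subsection{The Learning Model}

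Let $\calD$ be an unknown distribution on quartets. The learner receives $m$ independent quartets from $\calD$ with their labels. It outputs a hypothesis $h$ that maps quartets to labels and can be evaluated in polynomial time. The \emph{error} of $h$ is $\err(h)=\Pr_{q\sim\calD}[h(q)\ne T(q)]$.

In the \emph{random classification noise} model, $T$ is binary. Each label is independently replaced, with probability $\eta<2/3$, by one of the two other pairings chosen uniformly. Equivalently, the label is kept with probability $\beta=1-3\eta/2$ and is otherwise redrawn uniformly from all three pairings. The error is still measured against $T$.

Two known facts delimit what is possible. Firstly, fix three leaves and consider the $n-3$ quartets that contain them. Every assignment of pairings to these quartets is realized by a binary tree, so $\Omega(n/\varepsilon)$ examples are necessary \citep{ehren89}. Secondly, the hypothesis cannot be required to be a tree. A polynomial-time learner that outputs trees, run on the uniform distribution over a given list of labeled quartets with $\varepsilon$ below the reciprocal of its length, would decide whether the list agrees with a tree. This would imply $\mathrm{RP}=\mathrm{NP}$ \citep{pitt88,steel92}.

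\subsection{Standard Tools}\label{sec:tools}

Besides the Chernoff and Hoeffding bounds, we use three published results.
\begin{itemize}
\item[(F1)] \emph{Grothendieck's inequality} \citep[see][]{alon06}. For a real matrix $A$ and vectors $u_i,v_j$ of norm at most one,
\[
\Big|\sum_{i,j}A_{ij}\langle u_i,v_j\rangle\Big|\le2\max_{\xi_i,\zeta_j\in\{\pm1\}}\sum_{i,j}A_{ij}\xi_i\zeta_j.
\]
\item[(F2)] \emph{The Johnson--Lindenstrauss lemma}, in deterministic form \citep{enge02}. Given $M$ vectors of norm at most one and $\tau\in(0,1)$, one can compute vectors in dimension $O(\tau^{-2}\log M)$ whose inner products and squared norms are within $\tau$ of the original ones. The time is polynomial in the input size and $1/\tau$.
\item[(F3)] \emph{The ellipsoid method} \citep{gls88}. A convex Lipschitz function that can be evaluated in polynomial time can be minimized, to any prescribed additive accuracy, over the positive semidefinite matrices with bounded diagonal. The time is polynomial in the dimension and in the logarithms of the bounds and the inverse accuracy.
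\end{itemize}

\section{Distances on Sets of Edges}\label{sec:dist}

The objects in this section depend on the unknown tree and appear only in the analysis. Root $T$ at an internal vertex. For an edge $e$, let $\chi_e(a)=1$ if the leaf $a$ lies below $e$, and $\chi_e(a)=0$ otherwise.

\subsection{Testing Quartet Topologies}

For a set $F$ of edges, let $\dist_F(a,b)$ be the number of edges of $F$ on the path from $a$ to $b$. For an arrangement $x=(a,b,c,d)$, define
\begin{equation}\label{eq:phi}
\Phi_F(x)=\sum_{e\in F}\big(\chi_e(b)-\chi_e(c)\big)\big(\chi_e(a)-\chi_e(d)\big).
\end{equation}
This equals $\frac12\big(\dist_F(a,c)+\dist_F(b,d)-\dist_F(a,b)-\dist_F(c,d)\big)$. The four-point condition takes the following form.

\begin{lemma}[\bf Quartet Test]\label{lem:test}
For every set $F$ of edges and every arrangement $x$ of a quartet $q$,
\[
\Phi_F(x)=y(x)\,|F\cap\Cen(q)|.
\]
\end{lemma}

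Thus the test never points to a wrong label, whichever $F$ is used. We are free to use different sets $F$ for different quartets.

\subsection{Critical Pairs}

At each internal vertex, choose a child with the largest number of descendant leaves. Call this child, and the edge leading to it, \emph{heavy}. All other children and edges are \emph{light}. Going up a light edge at least doubles the number of descendant leaves, so at most $L$ light edges lie above any leaf. Let $\prec$ be the order in which the leaves are met by a depth-first search that always visits the heavy child last. The leaves below any edge form an interval of this order.

For a leaf $z$, define a set $F(z)$ of edges as follows. For each light edge above $z$, with upper endpoint $w$, include the heavy edge below $w$ and the edge from $w$ to its parent, if there is one. Then $|F(z)|\le2L$.

\begin{lemma}[\bf Critical Pair]\label{lem:critical}
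Every resolved quartet $q$ contains two leaves $b\prec c$, on opposite sides of its central path, with the following property. For every leaf $z$ with $b\prec z\preceq c$, the path $\Cen(q)$ contains a light edge or an edge of $F(z)$.
\end{lemma}

Lemmas~\ref{lem:test} and~\ref{lem:critical} are proved in Appendix~\ref{app:tree}. We fix one such pair for each resolved quartet and call it \emph{critical}. To decide a quartet, it suffices to place a marker $z$ between the two leaves of its critical pair. The learner knows neither $\prec$ nor which of the six pairs is critical. The next section handles both problems by arranging that, in \emph{every} order, a few markers per group separate \emph{most} pairs.

\section{Grouping Algorithm Given a Graph of Pairs}\label{sec:group}

Let $G$ be a loopless multigraph on $[n]$ with at least one edge. For a nonempty set $S\subseteq[n]$, let $e(S)$ be the number of edges with both ends in $S$, and let
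\[
\Psi(S)=e(S)/|S|^{1+\alpha}.
\]
If the induced graph $G[S]$ has no isolated vertex, let $P$ be the transition matrix of the random walk on it. Let $\pi(b)=\deg_{G[S]}(b)/(2e(S))$ be its stationary distribution, and let $f_{z,j}(b)=P^j(z,b)/\pi(b)$. A \emph{test set} of $S$ is a set of the form
\[
\{b\in S:f_{z,j}(b)>\lambda\}\cup\{b\in S:f_{z,j+1}(b)>\mu\},\qquad z\in S,\quad0\le j<t,\quad\lambda,\mu>0.
\]
There are at most $tn(n+1)^2$ test sets, and they can be listed in polynomial time.

\subsection{Finding One Group}

The procedure $\FindGroup(G)$ is a local search on $\Psi$.
\begin{enumerate}
\item Set $S=[n]$.
\item If some vertex has degree less than $e(S)/|S|$ in $G[S]$, remove it from $S$ and repeat this step.
\item If some nonempty test set $U$ of $S$ has $\Psi(U)>\Psi(S)$, set $S=U$ and return to Step 2. Otherwise output $S$.
\end{enumerate}
The procedure inspects only polynomially many sets, but its guarantee covers all small sets.

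\begin{lemma}[\bf Expansion of a Group]\label{lem:expand}
$\FindGroup$ runs in polynomial time, and its output satisfies $\Psi(S)\ge\Psi([n])$. Moreover, every $U\subseteq S$ with $\pi(U)\le1/k$ satisfies
\[
e(U)\le\pi(U)\,e(S)/24.
\]
\end{lemma}

The proof, in Appendix~\ref{app:expand}, shows that the walk spreads out within $t$ steps from every starting vertex. A small set with many internal edges would prevent this.

\subsection{Covering the Graph}

The procedure $\Grouping(G)$ repeats the following for $i=1,2,\ldots$, as long as more than $1/24$ of the original edges remain. It applies $\FindGroup$ to the remaining graph, records the output $S_i$, and deletes all edges with both ends in $S_i$. It returns the list $\calS=(S_1,S_2,\ldots)$.

We say that a pair of leaves \emph{belongs to group $i$} if $S_i$ is the first set of the list that contains both. This makes sense for all pairs, including those that are not edges of $G$. A pair may belong to no group.

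\begin{proposition}[\bf Properties of the Groups]\label{prop:groups}
$\Grouping$ runs in polynomial time, and its output has the following properties.
\begin{enumerate}
\item[(i)] $\sum_i|S_i|\le N$.
\item[(ii)] For every linear order $\prec$ on $[n]$, there are sets $Z_i\subseteq S_i$ with $|Z_i|\le2k+1$ such that at least $11/12$ of the edges of $G$ are marked. Here an edge $\{b,c\}$ with $b\prec c$ is \emph{marked} if it belongs to some group $i$ and $b\prec z\preceq c$ for some $z\in Z_i$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:groups}.

\section{Finding a Rule Given the Groups}\label{sec:rule}

Let $R$ be a multiset of quartets, $r\ge1$ of which are resolved. Let $G_R$ be the multigraph with $6r$ edges formed by the six pairs of each resolved member of $R$.

\subsection{Admissible Scores}

\begin{definition}[\bf Admissible Score]\label{def:score}
Let $\calS$ be a list of groups. Take a vector $u_{i,b}$ for each $i$ and each $b\in S_i$, and a vector $v_a$ for each $a\in[n]$, all of squared norm at most $B$. For $x=(a,b,c,d)$, let
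\[
\sigma(x)=\langle u_{i,b}-u_{i,c},\,v_a-v_d\rangle\qquad\text{if $\{b,c\}$ belongs to group $i$,}
\]
and let $\sigma(x)=0$ if $\{b,c\}$ belongs to no group. Such a function $\sigma$ is \emph{admissible} for $\calS$.
\end{definition}

An admissible score satisfies $|\sigma|\le4B$ and is linear in the Gram matrix of its vectors.

To see why $u_{i,b}$ depends on the group, consider a caterpillar whose leaves are $a,b_1,\ldots,b_{n-2},d$ in this order. Each arrangement $x_j=(a,b_j,b_{j+1},d)$ has $y(x_j)=1$. With a single group, the sum $\sum_j\sigma(x_j)$ telescopes and is at most $4B$. If each pair $\{b_j,b_{j+1}\}$ is a group of its own, all these scores can equal one, and the groups have total size less than $2n$. The next lemma shows that $\Grouping$ always achieves a similar effect.

\begin{lemma}[\bf Existence of a Good Score]\label{lem:score}
There is a score $\sigma^*$, admissible for $\Grouping(G_R)$, such that $y(x)\sigma^*(x)=|\sigma^*(x)|$ for every arrangement $x$, and $\sum_{x\in X(R)}y(x)\sigma^*(x)\ge2r$.
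\end{lemma}

In the proof (Appendix~\ref{app:score}), the score on group $i$ is $\Phi_{F_i}$, where $F_i$ consists of the light edges and the edges associated with the markers $Z_i$.

\subsection{From Scores to Rules}

A \emph{rule} maps each quartet to a label or abstains. The procedure $\FindRule$ is given $R$, its resolved members, estimates $\hy(x)$ of $y(x)$ for $x\in X(R)$, and a tolerance $\Delta\ge1$. Let $\theta=1/150$.
\begin{enumerate}
\item Compute $\calS=\Grouping(G_R)$.
\item Use (F3) to search for an admissible score $\sigma$ with
\begin{equation}\label{eq:program}
\sum_{x\in X(R)}\big(|\sigma(x)|-\hy(x)\sigma(x)\big)\le2\Delta,\qquad\sum_{x\in X(R)}\hy(x)\sigma(x)\ge2r-2\Delta.
\end{equation}
Both constraints are convex in the Gram matrix. Minimize the larger of the two signed violations to additive accuracy $1/2$, and report failure if the result does not satisfy \eqref{eq:program}.
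\item Apply (F2) to the vectors and round their coordinates, so that every inner product changes by at most $\theta/4$. The new vectors define, by the formula of Definition~\ref{def:score}, a score $\sigma'$ with $|\sigma'-\sigma|\le\theta$ on all arrangements.
\item Output the following rule. Given $q$, find its lexicographically first arrangement $x=(a,b,c,d)$ with $|\sigma'(x)|\ge2\theta$. Answer $ab|cd$ if $\sigma'(x)>0$ and $ac|bd$ if $\sigma'(x)<0$. If there is no such arrangement, abstain.
\end{enumerate}

\begin{lemma}[\bf Correctness and Size of the Rule]\label{lem:rule}
$\FindRule$ runs in polynomial time. Any rule that it outputs, including its list of groups, can be encoded in $\ell$ bits, where $\ell$ depends only on $n$ and $N+n\le\ell\le n\Lambda$. Suppose that $1\le\Delta\le r/3$ and
\begin{equation}\label{eq:dev}
\Big|\sum_{x\in X(R)}\big(\hy(x)-y(x)\big)\sigma(x)\Big|\le\Delta\qquad\text{for every $\sigma$ admissible for $\calS$.}
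\end{equation}
Then the procedure does not fail. Its rule answers on at least $r/(192B)$ resolved members of $R$, and gives a wrong answer on at most $450\Delta$ members of $R$.
\end{lemma}

The proof is in Appendix~\ref{app:rule}.

\section{Sample-Based Algorithms and Their Sample Complexity}\label{sec:sample}

\subsection{Learning from Exact Labels}

Given $m$ examples and $\varepsilon\in(0,1)$, set
\begin{equation}\label{eq:J}
J=\lceil192B\ln(16/\varepsilon)\rceil,\qquad\Delta=\frac{\varepsilon m}{7200J}.
\end{equation}
For an arrangement $x$ of an example, define $\ty(x)$ as in \eqref{eq:y}, using the observed label of that example. The algorithm $\Learn(\gamma)$ has a scale parameter $\gamma$, which equals one when there is no noise.
\begin{enumerate}
\item Start with an empty list of rules.
\item Let $R$ be the multiset of examples on which all rules in the list abstain. Let $r$ be the number of these whose observed label is not $*$.
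\item If $r\le\varepsilon m/16$ or the list has $J$ rules, go to Step 5.
\item Run $\FindRule$ on $R$ with $\hy=\gamma\ty$ and tolerance $\Delta$. If it fails, go to Step 5. Otherwise append its rule to the list and return to Step 2.
\item Output the hypothesis that gives the answer of the first rule that does not abstain, and gives $*$ if all rules abstain.
\end{enumerate}

\begin{theorem}[\bf Sample and Computational Complexity with Exact Labels]\label{th:main}
Let $T$ be any tree with $n$ leaves, let $\calD$ be any distribution on quartets, and let $\varepsilon,\delta\in(0,1)$. If
\[
m\ge\frac{n\Lambda\ln(2/\varepsilon)+16\ln(1/\delta)}{\varepsilon},
\]
then with probability at least $1-\delta$ the output $h$ of $\Learn(1)$ satisfies $\err(h)\le\varepsilon$. The running time is polynomial in $n$ and $m$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In view of the $\Omega(n/\varepsilon)$ lower bound, efficient and unrestricted learners have the same sample complexity up to a factor $n^{o(1)}\log(2/\varepsilon)$.

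\subsection{Learning from Randomly Corrupted Labels}

Under random classification noise, $\ty/\beta$ is an unbiased estimate of $y$. The constraints \eqref{eq:program} depend on the labels only through linear terms, so they remain convex when this estimate is used.

Suppose that the learner knows only a lower bound $\beta_0>0$ on $\beta$. It runs $\Learn(\gamma)$, on the same sample, for every multiple $\gamma$ of $1/(192Bm)$ in $[0,1/\beta_0]$. Among the resulting hypotheses, it returns one that disagrees with the fewest observed labels.

\begin{theorem}[\bf Sample and Computational Complexity with Random Noise]\label{th:noise}
Let $T$ be any binary tree with $n$ leaves, let $\calD$ be any distribution on quartets, and let $\varepsilon,\delta\in(0,1)$. Suppose that the noise rate satisfies $1-3\eta/2\ge\beta_0>0$. If
\[
m\ge\frac{\Lambda\,\big(n+\ln(1/\delta)\big)\ln^3(2/\varepsilon)}{\beta_0^2\,\varepsilon^2},
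\]
then with probability at least $1-\delta$ the returned hypothesis satisfies $\err(h)\le\varepsilon$. The running time is polynomial in $n$ and $m$.
\end{theorem}

The proof is in Appendix~\ref{app:noise}.

\subsection{A Lower Bound for Adversarially Corrupted Labels}

An \emph{agnostic} learner receives examples from an arbitrary distribution on labeled quartets. With probability at least $2/3$, it must output a hypothesis whose misclassification probability exceeds that of the best tree by at most $\varepsilon$. Exhaustive search does this with $O(n\log n/\varepsilon^2)$ examples.

A \emph{4-XOR equation} on $\nu$ variables consists of four distinct, uniformly random indices $i_1,\ldots,i_4\in[\nu]$ and a sign $s$. In the \emph{null} model, $s$ is uniform and independent of the indices. In the \emph{planted} model, a uniformly random $\xi\in\{\pm1\}^\nu$ is shared by all equations, and $s=\xi_{i_1}\xi_{i_2}\xi_{i_3}\xi_{i_4}$ with probability $3/4$, independently for each equation. The \emph{noisy 4-XOR assumption} states that, for every $\kappa>0$, no polynomial-time algorithm distinguishes the two models with constant advantage from $O(\nu^{2-\kappa})$ equations. Assumptions of this type go back to \citet{feige02} and \citet{alek03}, and are supported by sum-of-squares lower bounds \citep{kothari17}.

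\begin{proposition}[\bf Hardness of Agnostic Learning]\label{prop:agnostic}
Under the noisy 4-XOR assumption, for every $\kappa\in(0,1)$, no polynomial-time agnostic learner achieves $\varepsilon=1/64$ from $O(n^{2-\kappa})$ examples, whatever the form of its hypothesis.
\end{proposition}

The proof is in Appendix~\ref{app:agnostic}.

\section{Conclusion}\label{sec:conclusion}

We showed that the quartets of an unrooted tree can be learned in polynomial time from $n^{1+o(1)}$ examples under any distribution, and that for binary trees this remains true under random classification noise. These problems therefore have no polynomial statistical-computational gap in $n$, whereas the agnostic problem has one if noisy 4-XOR is hard. The result is asymptotic: the constants in \eqref{eq:params} are large, and we have not tried to make the algorithm practical. We do not know whether $\Lambda$ can be replaced by a power of $\log n$, or whether an efficient online learner can make only $n^{1+o(1)}$ mistakes.

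\appendix
\section{Proofs}

\subsection{Proofs of Lemmas~\ref{lem:test} and~\ref{lem:critical}: Quartet Test and Critical Pair}\label{app:tree}

\emph{Quartet test.} The term of an edge $e$ in \eqref{eq:phi} is nonzero exactly when $e$ separates $b$ from $c$ and also $a$ from $d$. It equals $+1$ if $e$ separates $\{a,b\}$ from $\{c,d\}$, and $-1$ if $e$ separates $\{a,c\}$ from $\{b,d\}$. Hence each edge of $\Cen(q)$ contributes $y(x)$, and every other edge contributes zero. \qed

\medskip\noindent\emph{Critical pair.} If $\Cen(q)$ contains a light edge, any two leaves of $q$ on opposite sides of it will do. Suppose that all its edges are heavy. Each vertex has at most one heavy child, so the path has the form $w_0,\ldots,w_p$, where $p\ge1$ and $w_{j+1}$ is the heavy child of $w_j$. Let $I_j$ be the set of leaves that descend from the light children of $w_j$. The depth-first search visits heavy children last, so $I_0,\ldots,I_p$ are consecutive intervals of $\prec$, in this order.

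The two leaves of $q$ on the side of $w_0$ are reached from $w_0$ through two different edges, since otherwise their common first edge would also belong to $\Cen(q)$. Neither of these edges is the heavy edge below $w_0$, and at most one leads to the parent. So one of the two leaves, say $b$, lies in $I_0$. Likewise, the other two leaves are reached from $w_p$ through two different children, so one of them, say $c$, lies in $I_p$.

If $b\prec z\preceq c$, then $z\in I_j$ for some $j$. Thus $w_j$ is the upper endpoint of a light edge above $z$. Since $p\ge1$, the central path contains the heavy edge below $w_j$ or the edge from $w_j$ to its parent, and that edge belongs to $F(z)$. \qed

\subsection{Proof of Lemma~\ref{lem:expand}: Expansion of a Group}\label{app:expand}

A removal in Step 2 leaves more than $e(S)(1-1/|S|)\ge e(S)(1-1/|S|)^{1+\alpha}$ edges, so it increases $\Psi$. A replacement in Step 3 also increases $\Psi$. Both make $S$ smaller, so there are at most $n$ of them. The transition probabilities are rational and $1/\alpha$ is an integer, so all comparisons can be made exactly in polynomial time. This proves the first assertion.

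Let $S$ be the output. Inner products and norms below are those of $L^2(\pi)$, on which $P$ is a self-adjoint contraction. For $A,A'\subseteq S$, let $Q(A,A')=\langle\one_{A'},P\one_A\rangle$. Then
\[
Q(A,A')\le\min\{\pi(A),\pi(A')\},\qquad Q(A,A)=e(A)/e(S).
\]
Step 2 does not apply, so $\pi(b)\ge1/(2|S|)$ for every $b\in S$. Step 3 does not apply either, so every test set $U$ satisfies
\begin{equation}\label{eq:testset}
Q(U,U)\le\big(|U|/|S|\big)^{1+\alpha}\le\big(2\pi(U)\big)^{1+\alpha}.
\end{equation}

\emph{One step of the walk.} Fix $z\in S$ and let $M_j=\|f_{z,j}\|^2$. Each $f_{z,j}$ is nonnegative and has mean one under $\pi$. By reversibility, $f_{z,j+1}=Pf_{z,j}$. Hence $1\le M_{j+1}\le M_j$, and $M_0=1/\pi(z)\le2n$. We claim that
\begin{equation}\label{eq:recursion}
M_{j+1}^{1+\alpha/2}\le32M_j\qquad\text{for }0\le j<t.
\end{equation}

Write $f=f_{z,j}$, $f'=f_{z,j+1}$ and $\tau=M_{j+1}/4$. Let $g=\max\{f-\tau,0\}$ and $g'=\max\{f'-\tau,0\}$. Since $f'\le g'+\tau$, $f\le g+\tau$, and $g'$ has mean at most one,
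\[
M_{j+1}=\langle f',Pf\rangle\le\tau+\langle g',Pf\rangle\le2\tau+\langle g',Pg\rangle.
\]
Let $A_\lambda=\{g>\lambda\}$ and $A'_\mu=\{g'>\mu\}$. Writing $g$ and $g'$ as integrals of the indicators of these sets gives
\begin{equation}\label{eq:layer}
\tfrac12M_{j+1}\le\langle g',Pg\rangle=\int_0^\infty\!\!\int_0^\infty Q(A_\lambda,A'_\mu)\,d\lambda\,d\mu.
\end{equation}
By Markov's inequality, $A_\lambda$ and $A'_\mu$ each have measure at most $1/\tau=4/M_{j+1}$. Their union $U$ is a test set. By \eqref{eq:testset},
\begin{equation}\label{eq:rho}
Q(A_\lambda,A'_\mu)\le Q(U,U)\le\rho\,\big(\pi(A_\lambda)+\pi(A'_\mu)\big),\qquad\text{where }\rho=2\,(16/M_{j+1})^\alpha.
\end{equation}

We cover the domain of integration in \eqref{eq:layer} by three regions. In each we use $\int_0^\infty\lambda\,\pi(A_\lambda)\,d\lambda=\|g\|^2/2$ or the corresponding identity for $g'$.
\begin{enumerate}
\item[(a)] Where $\mu\le\sqrt\rho\,\lambda$, bound the integrand by $\pi(A_\lambda)$. The contribution is at most $\sqrt\rho\,\|g\|^2/2$.
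\item[(b)] Where $\lambda\le\sqrt\rho\,\mu$, bound it by $\pi(A'_\mu)$. The contribution is at most $\sqrt\rho\,\|g'\|^2/2$.
\item[(c)] Elsewhere, $\mu<\lambda/\sqrt\rho$ and $\lambda<\mu/\sqrt\rho$. By \eqref{eq:rho}, the contribution is at most $\sqrt\rho\,(\|g\|^2+\|g'\|^2)/2$.
\end{enumerate}
Both squared norms are at most $M_j$, so $\frac12M_{j+1}\le2\sqrt\rho\,M_j$. Since $\alpha\le1$, we have $4\sqrt\rho\le16\sqrt2\,M_{j+1}^{-\alpha/2}$, and \eqref{eq:recursion} follows.

\emph{Iteration.} Taking logarithms in \eqref{eq:recursion} gives
\[
\log_2M_{j+1}-\frac{10}\alpha\le\frac1{1+\alpha/2}\Big(\log_2M_j-\frac{10}\alpha\Big).
\]
We have $\log_2M_0\le L$. Also $\ln(1+\alpha/2)\ge\alpha/3$, so $(1+\alpha/2)^t\ge L$ by \eqref{eq:params}. Therefore
\begin{equation}\label{eq:mixed}
\|f_{z,t}\|^2\le2^{1+10/\alpha}\qquad\text{for every }z\in S.
\end{equation}

\emph{Arbitrary small sets.} Let $U\subseteq S$ be nonempty with $\pi(U)\le1/k$. By the Cauchy--Schwarz inequality, \eqref{eq:mixed} and the definition of $k$, every $z\in S$ satisfies
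\[
P^t(z,U)=\langle\one_U,f_{z,t}\rangle\le\big(2^{1+10/\alpha}/k\big)^{1/2}=24^{-t}.
\]
Expand the unit vector $\one_U/\sqrt{\pi(U)}$ in an orthonormal eigenbasis of $P$. Since $t$ is even, Jensen's inequality gives
\[
\Big(\frac{Q(U,U)}{\pi(U)}\Big)^t\le\frac{\langle\one_U,P^t\one_U\rangle}{\pi(U)}=\sum_{z\in U}\frac{\pi(z)}{\pi(U)}\,P^t(z,U)\le24^{-t}.
\]
Hence $e(U)/e(S)=Q(U,U)\le\pi(U)/24$. \qed

\subsection{Proof of Proposition~\ref{prop:groups}: Properties of the Groups}\label{app:groups}

Let $W$ be the number of edges of $G$. Let $H_i$ be the graph on $S_i$ formed by the edges deleted in iteration $i$, and let $W_i$ be their number. These are exactly the edges of $G$ that belong to group $i$.

(i) More than $W/24$ edges remain at the start of iteration $i$. By Lemma~\ref{lem:expand},
\[
\frac{W_i}{|S_i|}\ge\frac{W_i}{|S_i|^{1+\alpha}}\ge\frac{W}{24\,n^{1+\alpha}}.
\]
Since $\sum_iW_i\le W$, we obtain $\sum_i|S_i|\le24n^{1+\alpha}$. In particular there are at most $N$ iterations, so the running time is polynomial.

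(ii) Let $\pi_i$ be the stationary distribution of $H_i$ defined in Section~\ref{sec:group}. Divide $S_i$ into consecutive blocks in the order $\prec$ as follows. Start a block with the first unused leaf, and add further leaves as long as the measure of the enlarged block is at most $1/k$. Two consecutive blocks have total measure more than $1/k$, so there are at most $2k+1$ blocks. Let $Z_i$ consist of the first leaf of each block.

Each block is a single leaf, which spans no edge, or has measure at most $1/k$. By Lemma~\ref{lem:expand}, at most $W_i/24$ edges of $H_i$ have both ends in the same block. Every other edge $\{b,c\}$ of $H_i$, with $b\prec c$, is marked by the first leaf of the block of $c$. At most $W/24$ edges belong to no group. In total, at most $W/12$ edges are unmarked. \qed

\subsection{Proof of Lemma~\ref{lem:score}: Existence of a Good Score}\label{app:score}

Apply Proposition~\ref{prop:groups}(ii) to $G_R$ and the order $\prec$ of Section~\ref{sec:dist}. Let $F_i$ consist of all light edges together with $\bigcup_{z\in Z_i}F(z)$. Define $\sigma^*(x)=\Phi_{F_i}(x)$ if the middle pair of $x$ belongs to group $i$, and $\sigma^*(x)=0$ if it belongs to no group. By Lemma~\ref{lem:test}, $y(x)\sigma^*(x)=|\sigma^*(x)|$ for all $x$.

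\emph{The total score.} Of the $6r$ edges of $G_R$, at most $r/2$ are unmarked. Hence at least $r/2$ resolved members $q$ of $R$ have a marked critical pair. Take such a $q$, and let $i$ be the group of its critical pair. By Lemma~\ref{lem:critical}, $F_i$ meets $\Cen(q)$. Four arrangements of $q$ have the critical pair as their middle pair. For each of them $y(x)\ne0$, because the two leaves of the pair lie on opposite sides of the central path. By Lemma~\ref{lem:test}, each has $y(x)\sigma^*(x)\ge1$. All other terms are nonnegative, so the sum over $X(R)$ is at least $2r$.

\emph{Admissibility.} Number the leaves $0,\ldots,n-1$ in the order $\prec$. We use vectors whose coordinates are indexed by the dyadic subintervals of $\{0,\ldots,2^{L-1}-1\}$. Let $v_a$ be the indicator vector of the $L$ dyadic intervals that contain $a$. The leaves below an edge $e$ form an interval, which is a disjoint union of at most $2L$ dyadic intervals. Let $p_e$ be the indicator vector of these intervals. Then
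\[
\langle p_e,v_a\rangle=\chi_e(a),\qquad\|v_a\|=\sqrt L,\qquad\|p_e\|\le\sqrt{2L}.
\]
Set $u_{i,b}=\sum_{e\in F_i}\chi_e(b)\,p_e$. By \eqref{eq:phi}, $\langle u_{i,b}-u_{i,c},v_a-v_d\rangle=\Phi_{F_i}(a,b,c,d)$.

The number of edges of $F_i$ above $b$ is at most $L+2L(2k+1)\le7kL$. Hence $\|u_{i,b}\|\sqrt L\le7\sqrt2\,kL^2\le B$. Multiply every $v_a$ by $\sqrt{B/L}$ and divide every $u_{i,b}$ by the same number. The inner products are unchanged, and all squared norms are now at most $B$. \qed

\subsection{Proof of Lemma~\ref{lem:rule}: Correctness and Size of the Rule}\label{app:rule}

\emph{Size and running time.} By Proposition~\ref{prop:groups}(i), the list $\calS$ takes $O(NL)$ bits, and there are at most $N+n$ vectors. In Step 3, apply (F2) with $\tau=\theta/(8B)$ to the vectors divided by $\sqrt B$, and scale back. The resulting vectors have dimension $O(B^2L)$ and norm $O(\sqrt B)$, and the inner products change by at most $\theta/8$. Rounding each coordinate to $O(\log(BL))$ bits changes them by at most another $\theta/8$. So we may take $\ell=O(NB^2L\log(BL))\le n\Lambda$. Every step takes polynomial time.

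\emph{Feasibility.} In the rest of the proof, sums range over $X(R)$. By \eqref{eq:dev}, the score of Lemma~\ref{lem:score} satisfies
\[
\sum\big(|\sigma^*|-\hy\sigma^*\big)\le\Delta,\qquad\sum\hy\sigma^*\ge2r-\Delta.
\]
It meets both constraints in \eqref{eq:program} with slack $\Delta\ge1$, so Step 2 succeeds. Applying \eqref{eq:dev} to the score $\sigma$ found there gives
\begin{equation}\label{eq:clean}
\sum\big(|\sigma|-y\sigma\big)\le3\Delta,\qquad\sum y\sigma\ge2r-3\Delta\ge r.
\end{equation}

\emph{Wrong answers.} Suppose that the rule answers wrongly on $q$, using the arrangement $x$. Since $|\sigma'(x)|\ge2\theta$, we have $|\sigma(x)|\ge\theta$, and $\sigma(x)$ has the sign of $\sigma'(x)$. The answer is wrong, so $y(x)\sigma(x)\le0$. Thus $x$ contributes at least $\theta$ to the first sum in \eqref{eq:clean}. All terms of that sum are nonnegative, so there are at most $3\Delta/\theta=450\Delta$ wrong answers.

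\emph{Number of answers.} Consider the second sum in \eqref{eq:clean}. An unresolved quartet contributes zero. If the rule abstains on a quartet, all its arrangements have $|\sigma|<3\theta$, so it contributes less than $72\theta<1/2$. Any quartet contributes at most $24\cdot4B=96B$. If the rule answers on $r'$ resolved members of $R$, then $r\le r/2+96Br'$, and so $r'\ge r/(192B)$. \qed

\subsection{Proof of Theorem~\ref{th:main}: Exact Labels}\label{app:main}

We first make two observations that hold with or without noise. In both models, the observed label of an example is $*$ exactly when its quartet is unresolved.

\emph{Error on the sample.} Suppose that $m\ge7200J/\varepsilon$, so that $\Delta\ge1$, and that \eqref{eq:dev} holds in every call to $\FindRule$. In each call $r>\varepsilon m/16\ge3\Delta$, so Lemma~\ref{lem:rule} applies and the call does not fail. Each call multiplies $r$ by at most $1-1/(192B)$. By the choice of $J$, the algorithm ends with $r\le\varepsilon m/16$. The hypothesis differs from $T$ on a sampled quartet only if a rule answers wrongly on a member of its own set $R$, or if the quartet is resolved and all rules abstain. The number of such examples is at most
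\begin{equation}\label{eq:train}
450\Delta J+\varepsilon m/16=\varepsilon m/8.
\end{equation}

\emph{Generalization.} Let $\calH$ be the set of lists of at most $J$ rules with $\ell$-bit encodings. This set does not depend on the sample, and
\[
|\calH|\le2^K,\qquad\text{where }K=\ell J+1\le n\Lambda\ln(2/\varepsilon).
\]
Fix $h\in\calH$ with $\err(h)>\varepsilon/2$. By the Chernoff bound, the probability that $h$ differs from $T$ on at most $\varepsilon m/8$ sampled quartets is at most $e^{-\varepsilon m/16}$. Hence, except with probability $2^Ke^{-\varepsilon m/16}$,
\begin{equation}\label{eq:occam}
\text{every $h\in\calH$ that differs from $T$ on at most $\varepsilon m/8$ examples has $\err(h)\le\varepsilon/2$.}
\end{equation}

With exact labels and $\gamma=1$ we have $\hy=y$, so \eqref{eq:dev} always holds. For a large enough constant in $\Lambda$, the assumed sample size gives $m\ge7200J/\varepsilon$ and $m\ge16(K+\ln(1/\delta))/\varepsilon$. The error bound follows from \eqref{eq:train} and \eqref{eq:occam}. The algorithm makes at most $J\le m$ calls to $\FindRule$, so it runs in polynomial time. \qed

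\subsection{Proof of Theorem~\ref{th:noise}: Random Noise}\label{app:noise}

We keep the notation $\calH$ and $K$ of Appendix~\ref{app:main}. For any absolute constant $C_1$, a large enough constant in $\Lambda$ ensures that
\begin{equation}\label{eq:mnoise}
m\ge C_1\,\frac{B^2J^2\big(K+\ln(1/\delta)\big)}{\beta_0^2\,\varepsilon^2}.
\end{equation}
We take $C_1$ large. Then $\Delta\ge1$, and \eqref{eq:occam} fails with probability at most $\delta/3$.

\emph{Uniform control of the noise.} Condition on the sampled quartets. Fix a list of rules in $\calH$, and let $R$ be the examples on which all its rules abstain. Fix also a list of groups of total size at most $N$, and signs $u_{i,b},v_a\in\{\pm1\}$. Regard the signs as one-dimensional vectors, and let $\sigma$ be the resulting score. There are at most $2^K\cdot2^\ell\cdot2^{N+n}\le2^{3K}$ such choices.

For each choice, the sum
\begin{equation}\label{eq:noisesum}
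\sum_{x\in X(R)}\big(\ty(x)/\beta-y(x)\big)\sigma(x)
\end{equation}
splits into at most $m$ independent terms, one per example. A uniformly random pairing gives each of the values $+1,-1,0$ in \eqref{eq:y} with probability $1/3$, so $\E\,\ty(x)=\beta y(x)$ and the terms have mean zero. Each term is at most $24\cdot(2/\beta)\cdot4=192/\beta$ in absolute value. By Hoeffding's inequality and a union bound, the probability that \eqref{eq:noisesum} exceeds $\Delta/(4B)$ in absolute value for some choice is at most
\[
2^{3K+1}\exp\Big(-\frac{\beta^2\Delta^2}{32\cdot192^2\,B^2m}\Big).
\]
By \eqref{eq:J} and \eqref{eq:mnoise}, this is at most $\delta/3$.

Suppose that this event does not occur. For fixed $R$ and fixed groups, \eqref{eq:noisesum} has the form $\sum A_{(i,b),a}\langle u_{i,b},v_a\rangle$ for a real matrix $A$. By (F1), its absolute value is at most $2B\cdot\Delta/(4B)=\Delta/2$ for \emph{every} admissible score. The bound holds simultaneously for all sets $R$ and all lists of groups that the algorithm can produce.

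\emph{A good run.} Some value $\gamma$ tried by the learner satisfies $|\gamma-1/\beta|\le1/(192Bm)$. Replacing $1/\beta$ by $\gamma$ changes \eqref{eq:noisesum} by at most $24m\cdot4B/(192Bm)=1/2\le\Delta/2$. So \eqref{eq:dev} holds throughout this run. By \eqref{eq:train} and \eqref{eq:occam}, its output $h_0$ has $\err(h_0)\le\varepsilon/2$.

\emph{Selection.} Since $T$ is binary, we let each hypothesis give the lexicographically first pairing in place of $*$, both when the hypotheses are compared and in the final output. The bounds \eqref{eq:train} and \eqref{eq:occam} hold with this convention by the same arguments. A hypothesis $h$ then disagrees with a noisy label with probability
\[
\beta\,\err(h)+\tfrac23(1-\beta).
\]
By Hoeffding's inequality and \eqref{eq:mnoise}, except with probability $2^{K+1}e^{-\beta^2\varepsilon^2m/8}\le\delta/3$, the observed frequency of disagreement is within $\beta\varepsilon/4$ of this value for all $h\in\calH$. Every run outputs a member of $\calH$. The selected hypothesis therefore satisfies $\err(h)\le\err(h_0)+\varepsilon/2\le\varepsilon$.

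The three failure probabilities sum to at most $\delta$. There are at most $192Bm/\beta_0+1$ runs, which is polynomial in $m$ by \eqref{eq:mnoise}. \qed

\subsection{Proof of Proposition~\ref{prop:agnostic}: Hardness of Agnostic Learning}\label{app:agnostic}

\emph{The reduction.} We use $n=8\nu$ leaves $(\mathsf X,i,\omega)$, where $\mathsf X\in\{\mathsf A,\mathsf B,\mathsf C,\mathsf D\}$ is a role, $i\in[\nu]$ and $\omega\in\{\pm1\}$. Given an equation $(i_1,\ldots,i_4,s)$, draw independent uniform signs $\omega_1,\ldots,\omega_4$ and form the quartet
\[
a=(\mathsf A,i_1,\omega_1),\quad b=(\mathsf B,i_2,\omega_2),\quad c=(\mathsf C,i_3,\omega_3),\quad d=(\mathsf D,i_4,\omega_4).
\]
Let $s'=-s\,\omega_1\omega_2\omega_3\omega_4$. Label the quartet $ab|cd$ with probability $(1+s')/3$, and with each of the other two pairings with probability $(2-s')/6$.

\emph{The null model.} Here $s'$ is uniform and independent of the quartet. So the label is a uniformly random pairing, independent of the quartet, and every hypothesis has accuracy at most $1/3$.

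\emph{The planted model.} Call $\omega\xi_i$ the \emph{value} of the leaf $(\mathsf X,i,\omega)$. Consider the tree with eight leaves that joins the three rooted subtrees
\[
((\mathsf A^+,\mathsf B^+),\mathsf D^+),\qquad((\mathsf A^-,\mathsf B^-),\mathsf C^+),\qquad(\mathsf C^-,\mathsf D^-)
\]
at a central vertex. Obtain $T_\xi$ by replacing each $\mathsf X^\pm$ with any rooted binary tree on the leaves of role $\mathsf X$ and value $\pm1$.

Let $\zeta_1,\ldots,\zeta_4$ be the values of $a,b,c,d$. They are independent uniform signs, and the conditional mean of $s'$ given the quartet is $-\frac12\zeta_1\zeta_2\zeta_3\zeta_4$. Let $I$ be the indicator that $T_\xi$ labels the quartet $ab|cd$. If $\zeta_1=\zeta_2$, then $a$ and $b$ lie in sibling subtrees and $I=1$. If $\zeta_1\ne\zeta_2$, then $\mathsf D^+$, $\mathsf C^+$ and $(\mathsf C^-,\mathsf D^-)$ attach to the path from $a$ to $b$ at three different vertices. In that case $I=1$ exactly when $\zeta_3=\zeta_4=-1$. It follows that $\E[I\,\zeta_1\zeta_2\zeta_3\zeta_4]=-1/8$. The accuracy of $T_\xi$ is therefore
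\[
\E\Big[I\,\frac{1+s'}3+(1-I)\,\frac{2-s'}6\Big]=\frac13+\E\Big[s'\Big(\frac I2-\frac16\Big)\Big]=\frac13+\frac1{32}.
\]

\emph{The test.} Suppose that the learner exists. Run it on $O(n^{2-\kappa})$ converted equations, and measure the accuracy of its hypothesis on $\nu$ further ones. Declare the model planted if the measured accuracy exceeds $1/3+1/128$. In the null model this happens with probability $o(1)$. In the planted model, with probability at least $2/3$ the hypothesis has accuracy at least $1/3+1/64$, so it happens with probability at least $2/3-o(1)$. This contradicts the assumption. \qed

\end{document}
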